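# A Local Time Formula for Spurious Mean Reversion in Nonparametric Drift Estimation

Claude

*Autonomous unpublished manuscript*

Nonparametric estimates of the drift of a diffusion tend to show too much mean reversion in the tails, even when the true drift is linear. Chapman and Pearson found this by simulation, and Fan and Zhang recommended local linear fitting as a remedy. We ask how large the effect is, and whether local polynomials or higher-order differences remove it. We consider nonexplosive scalar diffusions with smooth coefficients of at most linear growth. The kernel is symmetric, Lipschitz and compactly supported, the bandwidth $h$ tends to 0, and the sampling interval is $o(h^4)$. Samples with a nearly singular local design are trimmed. For every fixed time span $T$ and every initial distribution, the limiting bias at a level $x$ is the expectation of $\operatorname{sgn}(X_T-x)/L$, where $L$ is the local time at $x$, apart from explicit adjustments for trimming. The formula is the same for all kernels, polynomial degrees and difference orders. For a stationary process with a spectral gap, density $p$ and distribution function $F$, the bias beyond the usual smoothing and discretization errors is $\{1-2F(x)\}/\{Tp(x)\}+o(1/T)$ when $Th\to\infty$. A one-term correction makes the fixed-span limiting bias of such a process exponentially small in $T$. Near the sample maximum the effect is of first order. On a fixed span, the standardized area between the estimated and true drifts tends to $-\infty$, and the same correction makes it asymptotically standard normal.

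KEY WORDS: Bias correction; Last exit; Local polynomial regression; Ray–Knight theorem; Short-term interest rate; Time reversal.

## 1. INTRODUCTION

Suppose that a process satisfying

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

is recorded at times $0,\Delta,\ldots,n\Delta=T$, and that the drift $\mu(\cdot)$ is to be estimated without a parametric model. Most one-factor models for interest rates have a linear drift. A leading example is the Cox–Ingersoll–Ross (CIR) model,

$$dX_t=\kappa(\theta-X_t)\,dt+\sigma X_t^{1/2}\,dW_t. \tag{2}$$

A nonparametric estimate that bends away from a straight line is therefore read as evidence against these models.

Stanton (1997) applied kernel regression to first- and higher-order differences of the short rate and found strong mean reversion at high rates. Chapman and Pearson (2000) obtained the same shape from data simulated under (2), and attributed it to the limited range of a finite sample. Abhyankar and Basu (2001) showed that conditioning a diffusion on its range makes its drift nonlinear. Fan and Zhang (2003) derived the asymptotic bias and variance of local polynomial estimators based on differences of any order. They proposed the local linear fit to lessen the distortion. Bandi and Phillips (2003) gave a first-order limit theory for recurrent diffusions in terms of local time. For parametric estimators of mean reversion, the bias of order $1/T$ is well understood (Kendall 1954; Marriott and Pope 1954; Tang and Chen 2009; Yu 2012). We know of no corresponding formula for the nonparametric estimators.

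The analysis of Fan and Zhang splits the estimation error into a smoothing term and a noise term, and takes the bias from the former. For a linear drift, the local linear fit has no smoothing error at all. Any curvature in its mean must then come from the noise term. This observation raises two questions: (1) What is the mean of the noise term, and how does it depend on the degree of the fit and the order of the differences? and (2) Can it be removed?

The first question has an exact answer in the small-bandwidth limit, under the conditions of Section 2.1. Apart from trimming, the bias at $x$ is the expectation of the direction from $x$ to the last observation, divided by the local time at $x$ (Theorem 1). This holds for every time span and needs neither stationarity nor recurrence. For long stationary samples with a spectral gap, the leading term is $\{1-2F(x)\}/\{Tp(x)\}$ (Theorem 2). This function points toward the median and is large where the density is small, which is the pattern seen by Chapman and Pearson. Neither local polynomials nor higher-order differences change it.

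The direction and the local time can both be computed from the data, and this answers the second question (Theorem 3). The resulting correction also works near the sample maximum, where the artifact accumulates and eventually exceeds the noise (Theorem 4).

Section 2 defines the estimators and gives the bias formulas. Section 3 evaluates them in two models. Section 4 studies the correction, and Section 5 concludes. All proofs are in the Appendix.

## 2. BIAS OF DRIFT ESTIMATORS

### 2.1 Estimators and Conditions

Fix an order $k\ge1$ and a degree $q\ge0$. The synthetic responses of Stanton (1997) and Fan and Zhang (2003) are

$$Y_i=\Delta^{-1}\sum_{j=1}^k a_{k,j}\{X_{(i+j)\Delta}-X_{i\Delta}\},\qquad a_{k,j}=\frac{(-1)^{j+1}}{j}\binom kj,$$

for $0\le i\le n-k$. The weights satisfy $\sum_j ja_{k,j}=1$. Given a kernel $K$, a nonrandom bandwidth $h$ and a level $x$, put

$$g_j(v)=v^jK(v),\qquad g_{j,h}(y)=h^{-1}g_j\{(y-x)/h\},\qquad S_j=\Delta\sum_{i=0}^{n-k}g_{j,h}(X_{i\Delta}).$$

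Let $\mathbf S=(S_{a+b})_{a,b=0}^q$, $\nu_j=\int g_j$ and $\Gamma=(\nu_{a+b})_{a,b=0}^q$. The local polynomial estimator (Fan and Gijbels 1996) is

$$\hat\mu(x)=\sum_{j=0}^q(\mathbf S^{-1})_{0j}\,\Delta\sum_{i=0}^{n-k}g_{j,h}(X_{i\Delta})Y_i. \tag{3}$$

Degree 0 gives the kernel estimator and degree 1 the local linear estimator. Let $\bar\mu(x)$ be (3) with $Y_i$ replaced by $\mu_\Delta(X_{i\Delta})=E(Y_i\mid X_{i\Delta})$. Then $\bar\mu-\mu$ contains the smoothing and discretization errors, and $\hat\mu-\bar\mu$ is the noise term.

We use the following conditions.

**(C1)** The functions $\mu$ and $\sigma>0$ are continuously differentiable on an open interval $I$, and $|\mu(y)|+\sigma(y)\le C(1+|y|)$. From any starting point in $I$, the process never reaches an endpoint of $I$.

**(C2)** The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**(C3)** The process is stationary, with density $p$ and distribution function $F$. Its transition operators satisfy $\operatorname{var}_p(P_tf)\le e^{-2\gamma t}\operatorname{var}_p(f)$ for some $\gamma>0$.

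Unless (C3) is assumed, the law of $X_0$ on $I$ is arbitrary. Let $L(\cdot)$ be the local time, that is, the continuous function with $\int_0^Tf(X_t)\,dt=\int f(y)L(y)\,dy$. Write

$$L=L(x),\qquad \hat L=\hat L(x)=S_0,\qquad D=D(x)=\operatorname{sgn}(X_T-x).$$

The estimator (3) is undefined if the window is empty, and it need not be integrable if the window is nearly empty. We therefore give each sample the weight

$$\Omega=w(\hat L)\,\chi\big(\det\mathbf S/\hat L^{q+1}\big).$$

Here $w$ and $\chi$ are fixed infinitely differentiable functions with values in $[0,1]$ that vanish on some half-line $(-\infty,\delta]$ with $\delta>0$. We require $w=1$ on $[c_0,\infty)$ for some $c_0>0$, and $\chi=1$ on $[\det\Gamma/2,\infty)$. A product with a zero weight is taken to be 0.

### 2.2 Fixed Time Span

*Theorem 1.* Assume (C1) and (C2), and fix $x\in I$ and $T>0$. Let $n\to\infty$ and $h\to0$, with $\Delta=T/n=o(h^4)$. Then $E\Omega\to Ew(L)$ and

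$$E[\Omega\{\hat\mu(x)-\mu(x)\}]\to E\left[D\left\{\frac{w(L)}{L}-w'(L)\right\}\right]. \tag{4}$$

The limit does not involve $K$, $q$ or $k$. Its first term is the weighted mean of $D/L$. The second is the selection effect of trimming, and arises only from samples with $L<c_0$. The bandwidth orders $n^{-1/5}$ and $n^{-2/9}$ used by Fan and Zhang both satisfy the rate condition. The drift is not consistently estimable on a fixed span, so (4) is a statement about the mean only.

*Remark 1.* The formula can be interpreted as follows. Every departure from $x$ is followed by a return, except the last. The last departure must head toward $X_T$. It adds $D$ to the kernel-weighted sum of increments, which is then divided by the local time. Related effects in discrete settings are the bias of a proportion under inverse sampling (Haldane 1945) and the streak selection bias of Miller and Sanjurjo (2018). The proof does not use this interpretation.

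### 2.3 Long Time Span

The next result treats the regime in which the estimator is consistent.

*Theorem 2.* Assume (C1)–(C3) and fix $x\in I$. Let $h\to0$ and $Th\to\infty$, with $\Delta=o(h^3)$. Then $1-E\Omega=O(e^{-cT})$ for some $c>0$, and

$$E[\Omega\{\hat\mu(x)-\bar\mu(x)\}]=\frac{1-2F(x)}{Tp(x)}+o(T^{-1}). \tag{5}$$

In particular, if $\mu(y)=\kappa(\theta-y)$ and $q\ge1$, then

$$E\{\Omega\hat\mu(x)\}=\kappa_\Delta(\theta-x)+\frac{1-2F(x)}{Tp(x)}+o(T^{-1}), \tag{6}$$

where $\kappa_\Delta=\Delta^{-1}\sum_ja_{k,j}(1-e^{-j\kappa\Delta})$.

The first term in (6) is exactly linear, so the second is the leading spurious nonlinearity. It is positive below the median and negative above it. It depends on the model only through the stationary density, and it does not decrease when the same span is sampled more often.

*Remark 2.* The function $(1-2F)/p$ is affine only if $p$ is uniform. Indeed, it vanishes at the median $x_{1/2}$ and has slope $-2$ there. If it is affine, then $\{F(x)-1/2\}/(x-x_{1/2})$ has derivative 0, and so $F$ is affine.

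## 3. EXAMPLES

### 3.1 Cox–Ingersoll–Ross Model

Chapman and Pearson (2000) and Fan and Zhang (2003) used model (2) with $\kappa=.21459$, $\theta=.08571$ and $\sigma=.07830$. Conditions (C1) and (C3) hold, and the stationary law is gamma with shape 6 and rate 70, after rounding. Table 1 evaluates the leading term of (5) for two spans. The first is that of the Treasury bill series of Fan and Zhang, and the second is that of their weekly simulation.

*Table 1. True Drift and Leading Bias Term for the CIR Model (units of $10^{-3}$)*

| Level $x$ | .03 | .05 | .08 | .12 | .15 |
|---|---|---|---|---|---|
| True drift | 12.0 | 7.7 | 1.2 | −7.4 | −13.8 |
| Bias term, $T=46$ years | 7.1 | 1.7 | 0.0 | −2.7 | −9.5 |
| Bias term, $T=96$ years | 3.4 | 0.8 | 0.0 | −1.3 | −4.6 |

These entries are values of an asymptotic formula, not simulation results. At a rate of 15%, the term is about one third of the true drift even with nearly a century of data.

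### 3.2 Brownian Motion

Let $\mu=0$ and let $\sigma$ be constant. Reflecting the path after its first visit to $x$ preserves $L$ and changes the sign of $D$. The limit (4) is therefore 0 for every level, span and initial distribution. The limited range of the sample thus does not by itself bias the estimator at a fixed level. Levels close to the observed maximum behave differently, as Theorem 4 shows.

## 4. BIAS CORRECTION

### 4.1 Removing the Last Exit

Theorem 1 suggests the estimator

$$\tilde\mu(x)=\hat\mu(x)-\frac{\operatorname{sgn}(X_T-x)}{\hat L(x)}. \tag{7}$$

It needs no estimate of $\sigma$ and no further tuning parameter. For $q=0$, it subtracts $\pm1$ from the numerator of the kernel estimator.

*Theorem 3.* (a) Under the conditions of Theorem 1,

$$E[\Omega\{\tilde\mu(x)-\mu(x)\}]\to-E\{Dw'(L)\}.$$

If (C3) also holds, this limit is at most $Ce^{-cT}$ in absolute value, with $C$ and $c>0$ independent of $T$.

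(b) Under the conditions of Theorem 1, the estimator $\mu^\circ(x)=\tilde\mu(x)+Dw'(\hat L)/w(\hat L)$ satisfies $E[\Omega\{\mu^\circ(x)-\mu(x)\}]\to0$, for every $T$ and every initial distribution.

(c) Under the conditions of Theorem 2, $E[\Omega\{\tilde\mu(x)-\bar\mu(x)\}]=o(T^{-1})$ and $\tilde\mu(x)-\hat\mu(x)=O_P(T^{-1})$.

By (a), a single term removes the fixed-span limiting bias to all orders in $1/T$ for a stationary process with a spectral gap. By (c), the correction leaves the usual limit distribution, on the scale $(Th)^{-1/2}$, unchanged.

### 4.2 Behavior Near the Sample Maximum

At a fixed level the bias is smaller than the standard error. A plot of the estimated drift, however, is read over the whole range of the data, and errors of the same sign add up. To measure this, let $M_n=\max_iX_{i\Delta}$, fix $0<\alpha<1$, and put $J=[X_0,\,M_n-h^\alpha]$. For small $h$, every smoothing window centered in $J$ lies strictly inside the range of the data. No boundary effect of the kernel is therefore involved. Define

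$$\mathcal A=\int_J\frac{\hat\mu(x)-\mu(x)}{\sigma^2(x)}\,dx,\qquad \mathcal V=\int_J\frac{dx}{\sigma^2(x)\hat L(x)},$$

and let $\tilde{\mathcal A}$ be $\mathcal A$ with $\tilde\mu$ in place of $\hat\mu$. The usual theory treats the estimation error as smoothed white noise of intensity $\sigma^2/\hat L$. It would thus assign to $\mathcal A$ the mean 0 and the variance $\mathcal V$.

*Theorem 4.* Assume (C1) and (C2), fix $T>0$, and let $h\to0$ with $\Delta=T/n=o(h^4)$. With probability tending to 1, the estimators are defined on all of $J$. Moreover,

$$\frac{\mathcal A}{\log(1/h)}\xrightarrow{P}-\frac\alpha2,\qquad \frac{\mathcal V}{\log(1/h)}\xrightarrow{P}\frac\alpha2,\qquad \frac{\tilde{\mathcal A}}{\mathcal V^{1/2}}\xrightarrow{d}N(0,1). \tag{8}$$

In particular, $\mathcal A/\mathcal V^{1/2}\to-\infty$ in probability.

The divergence is slow, but it occurs for every drift, kernel, degree and order covered by the theorem. The uncorrected area eventually appears significantly negative, whereas the corrected area has its nominal distribution. Applying the theorem to $-X$ gives the mirror image at the sample minimum.

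## 5. CONCLUSION

Local linear fitting removes the part of the smoothing bias that is caused by the slope of the design density. It leaves untouched a second bias, which arises because the design and the responses come from the same path. In the small-bandwidth limit this bias is governed by the direction of the last exit and by the local time, and it is common to all the estimators (3). The correction (7) removes its leading term at fixed levels and recenters the area statistic near the extremes. Our results are limits for scalar diffusions with nonrandom bandwidths. They do not measure the accuracy of the correction at a given bandwidth.

## APPENDIX: PROOF OF THEOREMS

Throughout, $h$ is small and $C$ is a generic constant. Let $\mathcal G$ be the class of real Lipschitz functions that vanish outside $[-1,1]$. For $g,V\in\mathcal G$, write $g_h(y)=h^{-1}g\{(y-x)/h\}$, $\bar g=\int g$, and

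$$[g,V]=\iint g(v)V(v')\operatorname{sgn}(v'-v)\,dv\,dv',$$

$$N_t(g)=\int_0^tg_h(X_s)\sigma(X_s)\,dW_s,\qquad A_t(V)=\int_0^tV_h(X_s)\,ds.$$

Let $m(y)=\sigma^{-2}(y)\exp(\int^y2\mu/\sigma^2)$ be the speed density. The generator is $\mathcal Lf=m^{-1}(\tfrac12\sigma^2mf')'$.

We use two standard facts. First, the transition operators are symmetric with respect to $m$ (Itô and McKean 1965, sec. 4.11). Hence, under the initial measure $m(z)\,dz$, a path on $[0,t]$ and its time reversal have the same law. Second, by Girsanov's theorem, the law of $\int^{X_t}dy/\sigma(y)$ on $[0,T]$ is absolutely continuous with respect to that of a Brownian motion. Almost surely, therefore, $X_T\ne x$ and the maximum is attained at a single time in $(0,T)$. In addition, $L(\cdot)$ is Hölder continuous of every order below $1/2$ and is positive in the interior of the range.

Put $S=(S_0,\ldots,S_{2q})$, $\nu=(\nu_0,\ldots,\nu_{2q})$, $H_j(S)=(\mathbf S^{-1})_{0j}$ and $G_j(S)=\Omega H_j(S)$. Then

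$$\Omega(\hat\mu-\bar\mu)=\sum_{j=0}^qG_j(S)R_j,\qquad R_j=\Delta\sum_ig_{j,h}(X_{i\Delta})\{Y_i-\mu_\Delta(X_{i\Delta})\}, \tag{A.1}$$

and $ER_j=0$.

### A.1 Proof of Theorem 1

We need three lemmas. The first passes to the continuous record.

Let $\xi_t=\psi(X_t)$, where $\psi$ is smooth and nondecreasing, equals the identity near $x$, and has a derivative with compact support in $I$. Then $\xi$ has bounded Itô coefficients, and $g_h(X_t)=g_h(\xi_t)$. Tanaka's formula for $\xi$ gives, for fixed $T$ and any initial law,

$$\left\|h^{-1}\int_0^t1(|X_s-x|\le3h)\,ds\right\|_2\le Ct^{1/2},\qquad t\le T. \tag{A.2}$$

*Lemma A.1.* In the setting of Theorem 1 or Theorem 2,

$$EN_T(g_j)^2\le CT/h,\qquad E\{R_j-N_T(g_j)\}^2\le CT\Delta/h^3.$$

In the setting of Theorem 1, also $E\{S_j-A_T(g_j)\}^2\le C\Delta/h^3$. The bounds are uniform for $x$ in compact subsets of $I$.

*Proof.* The first bound follows from the Itô isometry, together with (A.2) or stationarity.

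Let $B_i=\{|X_{i\Delta}-x|\le2h\}$. We have $\Delta\sum_{i<n}P(B_i)\le CTh$. Under stationarity this is immediate. For fixed $T$ it follows from (A.2), because on $B_i$ the path stays within $3h$ of $x$ for the next $\Delta$ time units with conditional probability at least $1/2$.

For $g=g_j$ and $0\le t-i\Delta\le k\Delta$,

$$|g_h(X_t)-g_h(X_{i\Delta})|\le Ch^{-2}|\xi_t-\xi_{i\Delta}|1_{B_i}+Ch^{-1}1(|\xi_t-\xi_{i\Delta}|>h,\ |X_t-x|\le h).$$

The conditional fourth moment of $\xi_t-\xi_{i\Delta}$ is $O(\Delta^2)$. On $B_i$, the conditional moments of $\mu(X_t)$ and $\sigma(X_t)$ are bounded, by linear growth. Hence

$$E[\{g_h(X_t)-g_h(X_{i\Delta})\}^2\{1+\sigma^2(X_t)\}]\le C\Delta h^{-4}P(B_i)+C\Delta^2h^{-6}. \tag{A.3}$$

Integrating in $t$ and summing over $i$ gives at most $CT\Delta/h^3$. With the Cauchy–Schwarz inequality, this proves the bound for $S_j$.

Next, $\Delta Y_i=\sum_{r=1}^kb_r\{X_{(i+r)\Delta}-X_{(i+r-1)\Delta}\}$, where $b_r=\sum_{j\ge r}a_{k,j}$ and $\sum_rb_r=1$. Thus $R_j=\sum_rb_rR_{j,r}$, where

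$$R_{j,r}=\sum_ig_h(X_{i\Delta})\int_{(i+r-1)\Delta}^{(i+r)\Delta}\Big(\sigma(X_t)\,dW_t+[\mu(X_t)-E\{\mu(X_t)\mid X_{i\Delta}\}]\,dt\Big).$$

By (A.3), the Brownian part differs from $N_T(g)$ by at most $CT\Delta/h^3$ in mean square. The omitted end intervals add only $C\Delta/h^2$. The $dt$ terms are centered, and they are uncorrelated when their indices differ by $k$ or more. Their sum has second moment at most $C\sum_ih^{-2}\Delta^2P(B_i)\le CT\Delta/h$. ∎

The second lemma is the source of the sign in (4).

*Lemma A.2.* Let $U$ be a real continuous function with compact support in $I$. Put $A_t=\int_0^tU(X_s)\,ds$ and $u(t,y)=E_ye^{\mathrm iA_t}$. Then

$$\sigma^2(y)\,\partial_yu(t,y)=\mathrm i\int U(z)\frac{m(z)}{m(y)}E_z\big[e^{\mathrm iA_t}\{\operatorname{sgn}(z-y)-\operatorname{sgn}(X_t-y)\}\big]\,dz. \tag{A.4}$$

*Proof.* We have

$$e^{\mathrm iA_t}-1=\mathrm i\int_0^tU(X_s)e^{\mathrm iA_s}\,ds=\mathrm i\int_0^tU(X_s)e^{\mathrm i(A_t-A_s)}\,ds.$$

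Apply time reversal to the first expression, and the Markov property and symmetry to the second. For bounded continuous $\phi$, this gives

$$\begin{aligned}\int\phi\{u(t,\cdot)-1\}m&=\mathrm i\int_0^t\!\!\int U(z)m(z)E_z\{\phi(X_s)e^{\mathrm iA_s}\}\,dz\,ds\\&=\mathrm i\int_0^t\!\!\int U\,u(s,\cdot)\,(P_{t-s}\phi)\,m\,dz\,ds.\end{aligned}$$

Let $\phi'$ be continuously differentiable with compact support in $I$. Since the process does not explode, $\partial_tP_t\phi=P_t\mathcal L\phi$. Differentiate both right sides in $t$, and use the second identity again with $\mathcal L\phi$ in place of $\phi$. We obtain

$$\int\{u(t,\cdot)-1\}(\tfrac12\sigma^2m\phi')'=\mathrm i\int U(z)m(z)E_z[e^{\mathrm iA_t}\{\phi(X_t)-\phi(z)\}]\,dz.$$

Now substitute

$$\phi(X_t)-\phi(z)=\tfrac12\int\phi'(y)\{\operatorname{sgn}(X_t-y)-\operatorname{sgn}(z-y)\}\,dy.$$

As $\sigma^2m\phi'$ is an arbitrary continuously differentiable function of compact support, (A.4) holds in the weak sense. Its right side is locally Lipschitz in $y$, uniformly in $t$, because

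$$\int|U(z)|m(z)P_z(y\le X_t\le y')\,dz\le\|U\|_\infty\int_y^{y'}m.$$

Since $u$ is continuous in $y$, (A.4) holds everywhere. ∎

*Lemma A.3.* Fix $T$. For $g,V\in\mathcal G$, we have $|E\{N_T(g)e^{\mathrm iA_T(V)}\}|\le C\|V\|_\infty$, with $C$ independent of $h$ and $V$. As $h\to0$,

$$E\{N_T(g)e^{\mathrm iA_T(V)}\}\to\mathrm iE\big[Le^{\mathrm i\bar VL}\{[g,V]-\bar g\bar VD\}\big]. \tag{A.5}$$

*Proof.* Take $U=V_h$ in Lemma A.2. The function $u$ is Lipschitz in $t$, and $\partial_yu$ is locally Lipschitz in $y$. Itô's formula for functions with locally bounded generalized derivatives (Krylov 1980, sec. 2.10) therefore applies to the bounded martingale $e^{\mathrm iA_t}u(T-t,X_t)$. Taking its covariation with $N_t(g)$ gives

$$E\{N_T(g)e^{\mathrm iA_T}\}=E\int_0^Tg_h(X_t)e^{\mathrm iA_t}\sigma^2(X_t)\,\partial_yu(T-t,X_t)\,dt. \tag{A.6}$$

The bound follows from (A.2) and (A.4).

For the limit, only points $y$ and $z$ within $h$ of $x$ occur in (A.4), so $m(z)/m(y)\to1$ uniformly. We claim that $E_z$ may be replaced by $E_y$. Run independent copies of the process from $y$ and $z$ until they meet, at time $\tau$, and let them coincide afterward. Near $(x,x)$, their difference has bounded drift and a diffusion coefficient bounded away from 0. Hence $P(\tau>\epsilon)\to0$ uniformly, for each $\epsilon>0$.

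If $T-t\ge\epsilon\ge\tau$, the two copies have the same endpoint. By (A.2), the difference of their additive functionals on this event is at most $C\epsilon^{1/2}$ in mean. Times $t>T-\epsilon$ contribute at most $C\epsilon^{1/2}$ to (A.6), again by (A.2). Letting $h\to0$ and then $\epsilon\to0$ proves the claim.

After the replacement, the Markov property turns (A.6) into

$$\mathrm iE\left[e^{\mathrm iA_T}\int_0^Tg_h(X_t)\left\{\int V_h(z)\operatorname{sgn}(z-X_t)\,dz-\bar V\operatorname{sgn}(X_T-X_t)\right\}dt\right]+o(1).$$

Since $L(\cdot)$ is continuous and $X_T\ne x$, the variable in brackets converges almost surely to that in (A.5). It is bounded in $L^2$ by (A.2). ∎

We now prove the theorem. By Lemma A.1, $S\to L\nu$ in probability, so $E\Omega\to Ew(L)$. On $\{\Omega>0\}$ we have $\|\mathbf S^{-1}\|\le C/S_0$. Also $|\mu_\Delta(y)-\mu(x)|\le C(h+\Delta^{1/2})$ for $|y-x|\le h$. Hence $\Omega|\bar\mu-\mu|\le C(h+\Delta^{1/2})$, and it suffices to treat (A.1).

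Because $|S_l|\le S_0$, we may multiply $G_j$ by a smooth cutoff in $S/S_0$ without changing its value on the data. Then $G_j$ is a smooth function on $\mathbb R^{2q+1}$ that vanishes near 0 and is homogeneous of degree $-1$ outside a ball. In particular, it is bounded and Lipschitz. With $A=(A_T(g_l))_{l=0}^{2q}$, Lemma A.1 gives

$$|E\{R_jG_j(S)\}-E\{N_T(g_j)G_j(A)\}|\le C(\Delta/h^4)^{1/2}\to0.$$

A dyadic partition of unity writes $G_j=G^{(0)}+\sum_{r\ge1}2^{-r}G^{(1)}(2^{-r}\cdot)$, where $G^{(0)}$ and $G^{(1)}$ are smooth with compact support. Therefore

$$G_j(a)=\int e^{\mathrm i\zeta\cdot a}\hat G_j(\zeta)\,d\zeta,\qquad\int(1+|\zeta|)|\hat G_j(\zeta)|\,d\zeta<\infty.$$

Apply Lemma A.3 with $V=\sum_l\zeta_lg_l$ and integrate in $\zeta$. By dominated convergence, the expectation of (A.1) tends to

$$E\Big[L\sum_{j,l}\partial_lG_j(L\nu)\{[g_j,g_l]-\nu_j\nu_lD\}\Big]. \tag{A.7}$$

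The map $S_l\mapsto(-1)^lS_l$ fixes $t\nu$ and multiplies $G_j$ by $(-1)^j$. Hence $\partial_lG_j(t\nu)=0$ when $j+l$ is odd. By the symmetry of $K$, $[g_j,g_l]=0$ when $j+l$ is even. Moreover, $\sum_j\nu_jG_j(t\nu)=w(t)/t$, because $\sum_j(\Gamma^{-1})_{0j}\nu_j=1$. Thus, for $t>0$ and any real $d$,

$$\sum_{j,l}\partial_lG_j(t\nu)\{[g_j,g_l]-\nu_j\nu_ld\}=-d\,\{w(t)/t\}'. \tag{A.8}$$

Substituting (A.8) into (A.7) gives (4). ∎

### A.2 Proof of Theorem 2

We first need a concentration bound that is uniform in $h$. The argument is a discrete-time version of the Feynman–Kac method of Wu (2000).

*Lemma A.4.* Assume (C1)–(C3) and $\Delta\le h$. There are constants $C$ and $\lambda_0>0$, independent of $T$, $h$ and $\Delta$, such that

$$Ee^{\lambda(S_l-ES_l)}\le e^{C\lambda^2T},\qquad|\lambda|\le\lambda_0.$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(p)$, and let $\mathcal E(f)=\frac12\int\sigma^2f'^2p$ be the Dirichlet form. By (C3), $\operatorname{var}_p(f)\le\mathcal E(f)/\gamma$. The Sobolev inequality on a compact interval then gives $|f(y)-\int fp|\le C\mathcal E(f)^{1/2}$ near $x$. Consequently,

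$$\big|f^2(y)-\|f\|^2\big|\le C\{\|f\|\mathcal E(f)^{1/2}+\mathcal E(f)\}\quad\text{near }x.$$

Put $B=\lambda\Delta g_{l,h}$. Since $\Delta\le h$,

$$\int|e^B-1|p\le C|\lambda|\Delta,\qquad\int(e^B-1)p\le\int Bp+C\lambda^2\Delta.$$

For small $\lambda_0$, these bounds imply

$$\int e^Bf^2p\le\Lambda\|f\|^2+\tfrac12\Delta\mathcal E(f),\qquad\Lambda=1+\int Bp+C\lambda^2\Delta\ge\tfrac12.$$

If $f=P_{\Delta/2}f_0$, the spectral theorem gives $\|f\|^2+\Delta\mathcal E(f)\le\|f_0\|^2$. The positive operator $Q=P_{\Delta/2}e^BP_{\Delta/2}$ therefore has norm at most $\Lambda$. Finally,

$$Ee^{\lambda S_l}=\langle1,Q^{n-k+1}1\rangle\le\Lambda^{n-k+1}\le e^{\lambda ES_l+C\lambda^2T}.\qquad∎$$

Let $\bar s=ES/T$, which tends to $p(x)\nu$. By Lemma A.4, $\|S/T-\bar s\|_4=O(T^{-1/2})$. For small fixed $\delta$, the event $|S/T-\bar s|\le\delta$ fails with probability $O(e^{-cT})$. On this event, for large $T$, we have $\Omega=1$ and $TG_j(S)=H_j(S/T)$. Off it, $|TG_j(S)|\le CT$. Hence

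$$TG_j(S)=H_j(\bar s)+\nabla H_j(\bar s)\cdot(S/T-\bar s)+r_j,\qquad\|r_j\|_2=O(T^{-1}).$$

By Lemma A.1, $E|R_jr_j|=O\{(Th)^{-1/2}\}$. Replacing $R_j$ by $N_T(g_j)$ in the linear term costs $O\{(\Delta/h^3)^{1/2}\}$. Since $ER_j=0$,

$$T\,E\{\Omega(\hat\mu-\bar\mu)\}=\sum_{j,l}\partial_lH_j(\bar s)\,T^{-1}\operatorname{cov}\{N_T(g_j),S_l\}+o(1). \tag{A.9}$$

We compute the covariance by time reversal, as in Lyons and Zheng (1988). For $g,V\in\mathcal G$, put

$$\Phi(z)=\tfrac12\int g_h(y)\operatorname{sgn}(z-y)\,dy,$$

so that $N_t(g)=\Phi(X_t)-\Phi(X_0)-\int_0^t\mathcal L\Phi(X_s)\,ds$. Reverse time in the identity $E\{N_t(g)V_h(X_0)\}=0$, and subtract the result from $E\{N_t(g)V_h(X_t)\}$. For $t\le T$, this yields

$$E\{N_T(g)V_h(X_t)\}=2\operatorname{cov}\{\Phi(X_0),V_h(X_0)\}-2\operatorname{cov}\{\Phi(X_0),V_h(X_t)\}.$$

The first term on the right tends to $p(x)\big([g,V]-\bar g\bar V\{1-2F(x)\}\big)$. The second is at most $C\min(1,h^{-1/2}e^{-\gamma t})$ in absolute value. Its sum over the sampling times, multiplied by $\Delta$, is $O\{\log(1/h)\}=o(T)$. Thus (A.9) tends to

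$$p(x)\sum_{j,l}\partial_lH_j\{p(x)\nu\}\big([g_j,g_l]-\nu_j\nu_l\{1-2F(x)\}\big).$$

Identity (A.8) holds for $H_j$ with $w\equiv1$. It shows that this limit equals $\{1-2F(x)\}/p(x)$, which proves (5).

For a linear drift, $\mu_\Delta(y)=\kappa_\Delta(\theta-y)$. A fit of degree $q\ge1$ reproduces this function exactly, and (6) follows. ∎

### A.3 Proof of Theorem 3

For fixed $T$, the variables $\Omega/\hat L$ and $\Omega w'(\hat L)/w(\hat L)$ are bounded. They converge in probability to $w(L)/L$ and $w'(L)$. Together with (4), this gives the limits in (a) and (b).

Under (C3), let $h=\Delta^{1/5}\to0$ in Lemma A.4, with $T$ fixed. This gives $Ee^{-\lambda L}\le\exp\{-\lambda Tp(x)+C\lambda^2T\}$. Taking $\lambda>0$ small, we obtain $P(L\le c_0)\le Ce^{-cT}$. Since $w'$ is bounded and vanishes on $[c_0,\infty)$, part (a) follows.

For (c), Lemma A.4 and the bound $\Omega/\hat L\le C$ show that $T\Omega/\hat L\to1/p(x)$ in $L^1$. Since $ED=1-2F(x)$, the conclusion follows from (5). ∎

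### A.4 Proof of Theorem 4

Let $M=\max_{t\le T}X_t$, $\ell=\sigma^2L$ and $x_h=M_n-h^\alpha$. Fix $0<\epsilon<(1-\alpha)/6$. Constants may now depend on the path, and pathwise bounds hold almost surely for all small $h$. By the Hölder continuity of the path, $|X_t-X_s|\le h^{2-\epsilon}$ whenever $|t-s|\le\Delta$. In particular, $M-M_n=o(h)$.

*Step 1: Local time near the maximum.* Let $\varphi$ be a scale function. Then $\varphi(X)$ is a time change of a Brownian motion $B$. We have $\ell(y)\varphi'(y)=Z\{\varphi(y)\}$, where $Z$ is the local time profile of $B$ at the time corresponding to $T$.

For rational $a$ and $r>0$, let $Z^{a,r}$ be the profile of $B$ at the time when its local time at $a$ first exceeds $r$. Given $B_0<a$, the process $Z^{a,r}(z)$, $z\ge a$, is a squared Bessel process of dimension 0 started at $r$. This is the second Ray–Knight theorem (Revuz and Yor 1999, chap. XI, thm. 2.3). Let $z^*$ be the point at which it is absorbed at 0. By Itô's formula and a time change, there is a Brownian motion $\beta=\beta^{a,r}$ such that

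$$\tfrac12\log\{Z^{a,r}(z)/r\}=\beta\{c(z)\}-c(z),\qquad c(z)=\int_a^z\frac{dz'}{Z^{a,r}(z')}. \tag{A.10}$$

The left side tends to $-\infty$ as $z\uparrow z^*$, so $c(z)\to\infty$. Moreover, $z^*-z=r\int_{c(z)}^\infty e^{2\beta(t)-2t}\,dt$. Since $\beta(t)/t\to0$, it follows that

$$c(z)\sim\tfrac12\log\{1/(z^*-z)\},\qquad Z^{a,r}(z)=(z^*-z)^{1+o(1)}. \tag{A.11}$$

Almost surely, there is a rational $a$ strictly between $\max\{\varphi(X_0),\varphi(X_T)\}$ and $\varphi(M)$. The excursion above $a$ that contains the maximum ends before time $T$, and the local time at $a$ increases immediately afterward. The rest of the path stays strictly below its maximum. Hence, for some rational $r$, we have $z^*=\varphi(M)$ and $Z=Z^{a,r}$ near $z^*$. We partition the sample space into countably many events on which $(a,r)$ is constant, and work on one of them.

Put $c_h=c\{\varphi(x_h)\}$ and $t_h=(\alpha/2)\log(1/h)$. Then (A.10) and (A.11) give

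$$\frac{c_h}{t_h}\to1,\qquad\int_J\frac{dx}{\ell(x)}=c_h+O(1),\qquad\tfrac12\log\ell(x_h)=\beta(c_h)-c_h+O(1). \tag{A.12}$$

Define $\eta_x(v)=\log\ell(x+hv)-\log\ell(x)$ and $\rho(x)=\sup_{|v|\le3}|\eta_x(v)|$. We claim that, for $x\in J$,

$$\ell(x)\ge h^\epsilon(M-x),\qquad\rho(x)\le h^{1/2-\epsilon}(M-x)^{-1/2}. \tag{A.13}$$

Away from $M$, both bounds follow from the positivity and Hölder continuity of $\ell$. Near $M$, the first follows from (A.11). For the second, take $\epsilon'<\epsilon$. By (A.11), the increment of $c\circ\varphi$ over $[x-3h,x+3h]$ is at most $Ch(M-x)^{-1-\epsilon'}<1$. Now apply (A.10), the estimate $c_h=O\{\log(1/h)\}$, and the almost sure bound

$$|\beta(t)-\beta(t')|\le C(1+t)|t-t'|^{1/2-\epsilon'},\qquad|t-t'|\le1.$$

This proves (A.13). In particular, $\max_J\rho\le h^{(1-\alpha)/2-\epsilon}\to0$.

*Step 2: Reduction to a functional of local time.* The Lipschitz property of $g_l$, the modulus of continuity of the path and (A.13) give, uniformly on $J$,

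$$\sigma^2(x)S_l=\ell(x)\left\{\int g_le^{\eta_x}+O(h^{1-\epsilon})\right\}. \tag{A.14}$$

Thus $\mathbf S$ is invertible on $J$, $\|\mathbf S^{-1}\|\le C/\ell(x)$, and $\bar\mu-\mu=O(1)$.

The range of the path lies in a compact subset of $I$. Lemma A.1 and Fubini's theorem therefore give $\int_J\{R_j-N_T(g_j)\}^2dx=o_P(h)$. By (A.13), $\int_J\ell^{-2}\le h^{-\alpha-2\epsilon}$. By the Cauchy–Schwarz inequality, replacing $R_j$ with $N_T(g_j)$ changes $\mathcal A$ by $o_P(1)$.

With $\Phi$ as in Section A.2 and $g=g_j$, the Itô and occupation formulas give

$$N_T(g_j)=\Phi(X_T)-\Phi(X_0)-\int g_{j,h}\,\mu L-\frac{\ell(x)}{2h}\int g_j'e^{\eta_x}.$$

The difference $\Phi(X_T)-\Phi(X_0)$ is bounded and vanishes for $x>\max(X_0,X_T)+h$. The next term is $O\{\ell(x)\}$. Together they contribute $O(1)$ to $\mathcal A$. Since $\int g_j'=0$, the last integral is $O\{\rho(x)\}$. The remainder in (A.14) thus contributes $O(h^{-\epsilon}\int_J\rho)=o(1)$. We conclude that

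$$2\mathcal A=h^{-1}\int_J\Psi(\eta_x)\,dx+O_P(1),\qquad\Psi(\eta)=-\sum_{j=0}^qH_j\Big\{\Big(\int g_le^\eta\Big)_{l=0}^{2q}\Big\}\int g_j'e^\eta. \tag{A.15}$$

*Step 3: Expansion of $\Psi$.* Let $K^*=\sum_j(\Gamma^{-1})_{0j}g_j$, which has integral 1. For small $\|\eta\|_\infty$,

$$\Psi(\eta)=-\int(K^*)'\eta+\mathcal Q(\eta)+O(\|\eta\|_\infty^3),$$

where $\mathcal Q(\eta)$ is the integral of $\eta(v)\eta(v')$ against a finite symmetric signed measure on $[-1,1]^2$.

The linear term, divided by $h$, is the derivative in $x$ of $\int K^*(v)\log\ell(x+hv)\,dv$. It contributes $\log\ell(x_h)+O(1)$ to (A.15). By (A.13), the cubic term contributes $O(h^{(1-\alpha)/2-3\epsilon})=o(1)$.

It remains to treat $\mathcal Q$. The functional $\Psi$ is unchanged when a constant is added to $\eta$, and so is $\mathcal Q$. Hence, for some finite signed measure $\pi$,

$$\mathcal Q(\eta)=\iint\{\eta(v)-\eta(v')\}^2\,\pi(dv,dv').$$

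By the symmetry of $K$, both $\Psi$ and $\mathcal Q$ change sign when $\eta(v)$ is replaced by $\eta(-v)$. Writing $d(v,v')=\int_J\{\eta_x(v)-\eta_x(v')\}^2dx$, we obtain

$$\int_J\mathcal Q(\eta_x)\,dx=\tfrac12\iint\{d(v,v')-d(-v,-v')\}\,\pi(dv,dv').$$

The substitution $x\mapsto x+h(v+v')$ turns the integrand of $d(-v,-v')$ into that of $d(v,v')$. The two integrals therefore differ only at the ends of $J$, by $O(h\max_J\rho^2)$. So $\mathcal Q$ contributes $o(1)$ to (A.15), and

$$\mathcal A=\tfrac12\log\ell(x_h)+O_P(1). \tag{A.16}$$

*Step 4: Conclusion.* By (A.12)–(A.14), $\mathcal V=c_h+O(1)$. Since $D(x)=-1$ for $x>X_T$, we have $\tilde{\mathcal A}=\mathcal A+\mathcal V+O(1)$. Combining these with (A.12) and (A.16) gives

$$\mathcal A=\beta(c_h)-c_h+O_P(1),\qquad\tilde{\mathcal A}=\beta(c_h)+O_P(1).$$

The first two limits in (8) follow. Because $c_h/t_h\to1$, the Brownian maximal inequality gives

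$$\beta(c_h)/c_h^{1/2}=\beta(t_h)/t_h^{1/2}+o_P(1).$$

As $t\to\infty$, the variable $\beta(t)/t^{1/2}$ is asymptotically independent of every initial segment of $\beta$. It therefore converges to $N(0,1)$ conditionally on any event of positive probability (Aldous and Eagleson 1978). Summing over the partition in Step 1 proves the third limit. ∎
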